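\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\EDw}{\mathrm{ED}^{\mathrm{w}}_G}
\newcommand{\EDb}{\mathrm{ED}^{\mathrm{b}}_G}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{argmin}
\setlist[enumerate]{label=(\alph*)}

\title{Sharp Edge Densities of the Inverse Covariance Matrix-based Financial Adjacency Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-level factor model, the negative entries of the precision matrix define the inverse covariance matrix-based financial adjacency matrix (IFAM). For $p$ assets in groups of size about $p^v$, Oh and Kim (2024) showed that IFAM is dense within groups and sparse between them when each group has $O(p^\gamma)$ idiosyncratic links to other groups, with $\gamma<\min\{v/3,(1-v)/4\}$. This study finds the exact range. The within-group density is guaranteed to stay away from zero if and only if the number of such links is $O(p^v)$, and no sign condition on the loadings is needed. Below this boundary, we obtain the best possible constant for the within-group density and the best possible order for the between-group density. We also construct a whitened IFAM from $T$ observations. It has no edge between groups and attains the optimal density within them, without any sparsity condition. It requires only $T\gtrsim\log p$ for every $v\in(0,1)$, whereas the earlier guarantee requires $T\gtrsim p^{8v}\log p$ and $v<1/5$. This sample size is optimal. The connected components recover the groups exactly under a condition that is minimax optimal for $v\le1/2$.
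\end{abstract}

\noindent\textbf{Keywords:} Clustering, minimax lower bound, multi-level factor model, precision matrix

\section{Introduction}

Asset returns move together on at least two scales. A few global factors reach the whole market, and many local factors each reach one group of assets. Covariance estimators that exploit this structure, such as Double-POET \citep{choi2023}, take the groups as an input. Country and industry labels need not agree with the groups that drive returns \citep{ando2017}. The groups therefore have to be learned, often from a short time series.

Several methods address this problem. \citet{zhang2024} cluster an estimated projection onto the local loading space. For $p$ series in groups of size about $p^v$, they obtain a vanishing misclassification rate when the sample size satisfies $T\gg p^{2(1-v)}$. Recovery with logarithmic dependence on $p$ is known when each group has one factor with equal loadings \citep{bunea2020,li2025}, or when each factor has variables that load on it alone \citep{bing2020}. Groups with several factors can also be treated by subspace clustering \citep{wang2022}. There, the guarantees of \citet{soltanolkotabi2014} exclude false connections for randomly placed points under independent Gaussian noise of a sufficiently small level.

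\citet{oh2024} proposed the inverse covariance matrix-based financial adjacency matrix (IFAM), which keeps the negative entries of the precision matrix. Their main theorem states that, at a threshold of order $p^{-v}$, the edge density is non-vanishing within groups and vanishing between groups. It assumes that the loadings share a sign and that the idiosyncratic precision matrix is very sparse. Specifically, each asset has $s_g=O(1)$ links inside its group, and each group has $s_b=O(p^\gamma)$ links to other groups, where $\gamma<\min\{v/3,(1-v)/4\}$. Their estimator inherits the property when $v<1/5$, $T\gtrsim p^{8v}\log p$, and the incoherence condition of the graphical lasso holds. We are not aware of a later improvement of these results.

In this paper, we determine when the property holds and with what constant. Without a sign condition, the within-group density is at least $c\min(1,p^v/s_b)-O(s_gp^{-v})$, and an example matches the first term. Hence $s_g=o(p^v)$ suffices, and the exact condition on the exponent is $\gamma\le v$. When $s_b=o(p^v)$ and the loadings share a sign, the optimal density in a group $G$ is
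\[
\frac1{r_G}\left\{\frac{4\kappa_G}{(1+\kappa_G)^2C_G}\right\}^2 .
\]
Here $r_G$ is the number of local factors, $\kappa_G$ is a condition number of the idiosyncratic part, and $C_G$ measures how uneven the loadings are. Dropping the sign condition costs exactly a factor of two.

These results show that the idiosyncratic precision matrix is what limits IFAM. We therefore estimate a whitened IFAM, in which that matrix is replaced by the identity. With $T\gtrsim\log p$, it has no edge between groups and has density at least $1/r_G-o(1)$ within them. This holds for every $v\in(0,1)$, for correlated local factors, and for any well-conditioned idiosyncratic covariance. We also show that its connected components are the groups, and we give lower bounds for the sample size and for the recovery condition.

Several ingredients come from earlier work. Reducing IFAM to a Gram matrix through the Woodbury identity is the approach of \citet{oh2024}. We replace their covering argument by the Kantorovich inequality and Tur\'an's theorem, whose use for systems of vectors goes back to \citet{katona1969}. A projection matrix serves as a similarity measure in \citet{costeira1998} and \citet{zhang2024}. Our estimator combines principal component adjustment \citep{choi2023}, regularized self-representation \citep{lu2012,you2016}, diversified portfolios as factor proxies \citep{fan2022}, and the Dantzig selector \citep{candes2007}.

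Section \ref{sec:main} describes the model and presents the results, first for the true precision matrix and then for observed data. Section \ref{sec:conclusion} concludes. The proofs are collected in the Appendix.

\section{Edge densities of the financial adjacency matrix}\label{sec:main}

\subsection{Model setup}

For a matrix $A$, we write $\|A\|$, $\|A\|_F$, and $\|A\|_{\max}$ for the spectral, Frobenius, and elementwise maximum norms. The submatrix with rows $S$ and columns $S'$ is $[A]_{S,S'}$, and $[A]_S=[A]_{S,S}$. For vectors, $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$th coordinate vector, and $\one_S$ is the indicator vector of $S$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $p$, $T$, or the sparsity levels. All statements are for sufficiently large $p$.

The $p$ assets are partitioned into unknown groups, and $g_i$ denotes the group of asset $i$. The return vector follows
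\[
Y_t=B_cf_t^c+B_gF_t^g+u_t,\qquad t=1,\ldots,T,
\]
where the factors are uncorrelated with $u_t$. The matrix $B_c$ has $r_c$ columns. After the assets are sorted by group, $B_g$ is block diagonal, with one $|G|\times r_G$ block $B_G$ for each group $G$. Put $B=(B_c,B_g)$, and let $\Sigma_F$ and $\Sigma_u$ be the covariance matrices of the stacked factors and of $u_t$. Then
\[
\Sigma=B\Sigma_FB^\top+\Sigma_u,\qquad \Omega=\Sigma^{-1},\qquad \Theta=\Sigma_u^{-1}.
\]
Throughout, $v\in(0,1)$ is fixed and $m=p^v$. The first column of $B_G$ is denoted by $b_G=(b_i)_{i\in G}$.

\subsection{Sharp edge densities of IFAM}

IFAM is the matrix $A_\Omega$ with entries $[A_\Omega]_{i,j}=\max(-\Omega_{ij},0)$. For an adjacency matrix $A$ and a threshold $\tau$, the within-group and between-group edge densities are
\[
\EDw(A,\tau)=\frac{\#\{(i,j)\in G\times G:A_{ij}\ge\tau\}}{|G|^2},\qquad
\EDb(A,\tau)=\frac{\#\{(i,j)\in G\times G^c:A_{ij}\ge\tau\}}{|G||G^c|}.
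\]
We work under the following conditions.

\begin{assumption}\label{ass:model}~
\begin{enumerate}
\item Every group satisfies $cm\le|G|\le Cm$, and $1\le r_c,r_G\le C$. The columns of $B$ are unit vectors, $\|B_c\|_{\max}\le Cp^{-1/2}$, and $\|B_g\|_{\max}\le Cm^{-1/2}$.
\item The $r_c$ largest eigenvalues of $\Sigma_F$ lie in $[cp,Cp]$, and the others lie in $[cm,Cm]$. The eigenvalues of $\Sigma_u$ lie in $[c,C]$.
\item The eigenvalues of $B^\top B$ lie in $[c,C]$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:sign}
For every group $G$, $\min_{i\in G}b_i\ge cm^{-1/2}$.
\end{assumption}

\begin{remark}
Both assumptions follow from Assumption 1(a)--(c) of \citet{oh2024}. Assumption \ref{ass:sign} restricts the sign of only one local factor in each group, and it is used only where stated. We do not impose their sparsity condition, Assumption 1(d).
\end{remark}

The sparsity levels enter our bounds as free parameters. Define
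\[
s_g=\max_i\#\{j\in g_i:\Theta_{ij}\ne0\},\qquad
s_b=\max\Big(1,\ \max_G\#\{(i,j)\in G\times G^c:\Theta_{ij}\neq0\}\Big),
\]
and put $\zeta=\min(1,s_b/m)+m/p$. Let $\kappa_G$ be the condition number of $[\Theta]_G$, and set
\[
\theta_G=b_G^\top[\Theta]_Gb_G,\qquad C_G=|G|\,\|b_G\|_\infty^2,\qquad
\pi_G=\frac1{r_G}\left\{\frac{4\kappa_G}{(1+\kappa_G)^2C_G}\right\}^2 .
\]
Under Assumption \ref{ass:model}, these three quantities are bounded away from zero and infinity. Our main theorem bounds both densities at every sparsity level.

\begin{thm}\label{thm:density}
Under Assumption \ref{ass:model}, the following hold for every group $G$.
\begin{enumerate}
\item For all values of $s_b$ and $s_g$,
\[
\EDw\Big(A_\Omega,\frac{\theta_G}{4|G|}\Big)\ge c\min\Big(1,\frac m{s_b}\Big)-\frac{s_g}{|G|}.
\]
\item If $s_b\le m$ and Assumption \ref{ass:sign} holds, then for every $t\in(0,1)$,
\[
\EDw\Big(A_\Omega,\frac{t^2\theta_G-\sqrt\zeta}{|G|}\Big)\ge(1-t)^4\pi_G-C\zeta-\frac{s_g}{|G|}.
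\]
Without Assumption \ref{ass:sign}, the same bound holds with $\pi_G/2$ in place of $\pi_G$.
\item For all values of $s_b$ and $s_g$ and every $\epsilon\in(0,1]$,
\[
\EDb\Big(A_\Omega,\frac\epsilon m\Big)\le C\frac{s_b}p\Big(1+\frac\zeta{\epsilon^2}\Big)+C\frac{m^2}{\epsilon^2p^2}\,\one\Big(\epsilon\le \frac{Cs_gm}p\Big).
\]
\end{enumerate}
\end{thm}

Theorem \ref{thm:density} shows that IFAM is dense within groups and sparse between them whenever $s_g=o(p^v)$ and $s_b=O(p^v)$. If $s_b=o(p^v)$ and $s_g=o(p^{1-v})$, we may take $\epsilon=\sqrt\zeta+2Cs_gm/p=o(1)$ in part (c). This gives density $O(s_b/p)$ at a threshold $o(p^{-v})$, which is the between-group conclusion of \citet{oh2024} under weaker conditions.

\begin{remark}
The within-group constant of \citet{oh2024} depends on the unit of returns through $D=\|B^\top\Theta B\|$, so we compare the constants in the unit for which $D=1$. Since $\|[\Theta]_G\|\le s_g\|[\Theta]_G\|_{\max}$, their constant is then at most $\{256\kappa_G^4C_G^2(r_c+r_G)^6\}^{-1}$. In contrast, $\pi_G\ge(\kappa_G^2C_G^2r_G)^{-1}$. Also, $\|A_{\hat\Omega}-A_\Omega\|_{\max}\le\|\hat\Omega-\Omega\|_{\max}$. Theorem \ref{thm:density} thus carries over, with thresholds shifted by $o(p^{-v})$, to every estimator covered by their Theorem 2.
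\end{remark}

The next theorem shows that these bounds are attained.

\begin{thm}\label{thm:sharp}
For each item below, there are models that satisfy Assumptions \ref{ass:model} and \ref{ass:sign}, with constants independent of $p$ and $s$, and that contain a group $G$ with the stated properties.
\begin{enumerate}
\item Given $m\le s\le c\min(m^2,p)$, we have $s_g\le5$, $s_b\le s$, and $\EDw(A_\Omega,\tau)\le Cm/s$ for all $\tau>0$.
\item Given $\kappa>1$, $C_0>1$, $r_0\in\mathbb N$, and $\varepsilon>0$, we have $s_g=O(1)$, $s_b=1$, $\kappa_G=\kappa$, $C_G\le C_0$, $r_G=r_0$, and, for every fixed $\delta>0$,
\[
\limsup_{p\to\infty}\EDw(A_\Omega,\delta/m)\le\frac1{r_0}\left\{\frac{4\kappa}{(1+\kappa)^2C_0}\right\}^2+\varepsilon .
\]
If Assumption \ref{ass:sign} is dropped, the right-hand side can be halved.
\item Given an integer $1\le s\le cm$, we have $s_g=1$, $s_b=s$, and $\EDb(A_\Omega,\theta_G/(4|G|))\ge s/(2p)$.
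\item We have $s_b=1$ and $\EDw(A_\Omega,\tau)\le4/|G|$ for all $\tau>0$.
\end{enumerate}
\end{thm}

By Theorems \ref{thm:density}(a) and \ref{thm:sharp}(a), when $s_g=o(p^v)$, a non-vanishing within-group density is guaranteed if and only if $s_b=O(p^v)$. Beyond this boundary, the factors of other groups can enter $G$ through the idiosyncratic links and split it into about $s_b/m$ pieces with few edges between them. Parts (b) and (c) show that the constants $\pi_G$ and $\pi_G/2$ and the order $s_b/p$ cannot be improved. Part (d) shows that some restriction on $s_g$ is necessary.

\subsection{Estimating a whitened IFAM from observed data}

Estimating $\Omega$ with elementwise error $o(p^{-v})$ is demanding, since even the parametric rate $T^{-1/2}$ reaches this level only when $T\gg p^{2v}$. Moreover, by Theorem \ref{thm:sharp}, the true $\Omega$ can itself be a poor guide to the groups. We therefore change the target. Let $P$ be the orthogonal projection onto the column space of $B_g$, and define
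\[
\Omega^\circ=I-P=\lim_{a\to\infty}(I+aB_gB_g^\top)^{-1}.
\]
This is the limiting precision matrix of a model with the same local loadings and white idiosyncratic returns. We call $A_{\Omega^\circ}$ the whitened IFAM.

The matrix $P$ has rank of order $p^{1-v}$, so principal component analysis cannot estimate it when $T$ is of smaller order. We use the following procedure instead. Let $\hat\Sigma$ be the sample covariance matrix, with eigenpairs $(\hat\nu_k,\hat\eta_k)$. Let $\mu\in(0,1)$ and $\lambda\ge1$ be tuning constants, and put
\[
\omega=\sqrt{\frac{\log p}T}+\frac1{\sqrt m}+\sqrt{\frac mp}.
\]
\begin{description}
\item[Step 1.] Remove the global factors by setting $\hat\Sigma_E=\hat\Sigma-\sum_{k:\hat\nu_k>p\sqrt\omega}\hat\nu_k\hat\eta_k\hat\eta_k^\top$.
\item[Step 2.] For each asset $i$, compute
\[
\hat w_i=\argmin_{\|w\|_1\le1/\mu}\ (e_i-w)^\top\hat\Sigma_E(e_i-w)+\mu m\|w\|^2 .
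\]
Set $W_{ij}=\hat w_i^\top\hat w_j$ if $|\hat w_i^\top\hat w_j|>\mu^{1/4}/m$, and $W_{ij}=0$ otherwise.
\item[Step 3.] For each connected component of the graph $\{W_{ij}\neq0\}$, take orthonormal eigenvectors of the corresponding submatrix of $W$ for its eigenvalues above $1/2$. Extend them by zeros and collect them as the columns of $X$.
\item[Step 4.] Put $\hat\Psi=X^\top\hat\Sigma_EX/m$ and $\hat\gamma_i=X^\top\hat\Sigma_Ee_i/\sqrt m$. Let $\tilde\beta_i$ minimize $\|\beta\|_1$ subject to $\|\hat\Psi\beta-\hat\gamma_i\|_\infty\le\lambda\omega$. Obtain $\hat\beta_i$ by setting to zero the coordinates of $\tilde\beta_i$ whose absolute value is at most $\lambda^2\omega$.
\item[Step 5.] Let $\hat P$ be the orthogonal projection onto the column space of $(\hat\beta_1,\ldots,\hat\beta_p)^\top$. Return $\hat A=A_{I-\hat P}$.
\end{description}
Without the $\ell_1$ constraint, $e_i-\hat w_i$ would be the $i$th column of the regularized precision matrix $\mu m(\hat\Sigma_E+\mu mI)^{-1}$. The ridge term suppresses the idiosyncratic covariance, and the constraint controls the sampling error. Steps 3 and 4 use this rough estimate to build portfolios that track the local factors, and then regress each asset on them. The procedure consists of convex programs and eigendecompositions. It uses the order $m$ of the group sizes, but not the numbers of factors or groups.

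\begin{assumption}\label{ass:sample}
We have $\max_i\Sigma_{ii}\le C$, and $\|\hat\Sigma-\Sigma\|_{\max}\le C\sqrt{\log p/T}$ with probability at least $1-p^{-1}$.
\end{assumption}

\begin{remark}
By Bernstein's inequality, Assumption \ref{ass:sample} holds for i.i.d.\ returns with uniformly sub-Gaussian coordinates when $T\ge\log p$. Serial dependence is allowed as long as the stated bound holds.
\end{remark}

The estimation error obeys the following bound.

\begin{proposition}\label{prop:rate}
Under Assumptions \ref{ass:model} and \ref{ass:sample}, there are constants $\mu_0,\lambda_0>0$ with the following property. For fixed $\mu\le\mu_0$ and $\lambda\ge\lambda_0$, there are constants $\bar C$ and $C$ such that, if $T\ge\bar C\log p$, then with probability at least $1-p^{-1}$,
\[
\hat P_{ij}=0\quad\text{whenever }g_i\neq g_j,\qquad\text{and}\qquad\|\hat P-P\|_{\max}\le C\omega/m .
\]
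\end{proposition}

The entries of $P$ are of order at most $1/m$, and the error carries the same factor. This is why $T$ need not grow like a power of $p$. The edge densities of $\hat A$ follow.

\begin{thm}\label{thm:sample}
Under the conditions of Proposition \ref{prop:rate}, with $\bar C$ large enough, the following hold for all groups $G$ simultaneously with probability at least $1-p^{-1}$.
\begin{enumerate}
\item $\EDb(\hat A,\tau)=0$ for every $\tau>0$.
\item $\EDw(\hat A,1/(8|G|))\ge1/(32C_G^2r_G)-1/|G|$.
\item If Assumption \ref{ass:sign} holds, then $\EDw(\hat A,\tfrac12\min_{i\in G}b_i^2)\ge1/r_G-1/|G|$.
\end{enumerate}
\end{thm}

Theorem \ref{thm:sample} involves none of $s_b$, $s_g$, and $\kappa_G$. No procedure can improve the constant $1/r_G$ while avoiding false edges. Indeed, $r_G$ equally large one-factor groups can be declared a single group with $r_G$ factors without changing the law of the data. A graph with no false edge under the first description has density at most $1/r_G$ under the second.

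\subsection{Group identification and lower bounds}

The last example shows that groups are identifiable only if their loading spaces do not split. We measure this by
\[
\Delta_G=|G|\min_{\emptyset\neq S\subsetneq G}\ \max_{i\in S,\ j\in G\setminus S}|P_{ij}|,\qquad\Delta=\min_G\Delta_G .
\]
The condition $\Delta>0$ is the indecomposability condition in Assumption 2 of \citet{zhang2024}. If $r_G=1$ and Assumption \ref{ass:sign} holds, then $\Delta_G\ge c$.

\begin{thm}\label{thm:recovery}
Under the conditions of Theorem \ref{thm:sample}, there is a constant $C$ such that, if $\Delta>C\omega$, the connected components of the graph $\{\hat P_{ij}\ne0\}$ are exactly the groups with probability at least $1-p^{-1}$. Under Assumption \ref{ass:sign}, the same holds for the graph $\{\hat A_{ij}>0\}$.
\end{thm}

Thus, no further clustering algorithm is needed. To state the converse results, let $\mathcal M$ be the class of models with i.i.d.\ Gaussian returns that satisfy Assumptions \ref{ass:model} and \ref{ass:sign} and $\max_i\Sigma_{ii}\le C$, for a fixed small $c$ and a fixed large $C$.

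\begin{thm}\label{thm:lower}~
\begin{enumerate}
\item Fix $\delta,\gamma>0$. Suppose that a procedure outputs a graph without loops. Suppose also that, for every model in $\mathcal M$ with $\Sigma_u=I$, with probability at least $1/2$ all within-group densities are at least $\delta$ and all between-group densities are at most $p^{-\gamma}$. Then $T\ge c\log p$, where $c$ depends only on $\delta$, $\gamma$, and $v$.
\item There is $c_0>0$ such that, if $0<a\le c_0\min(1,\sqrt{\log p/T}+m^{-1/2})$, every estimator of the partition is correct with probability less than $1/2$ under some model in $\mathcal M$ with $\Delta\ge a$.
\end{enumerate}
\end{thm}

Part (a) shows that the sample size in Theorem \ref{thm:sample} has the optimal order for every $v$. Part (b) matches Theorem \ref{thm:recovery} up to a constant when $v\le1/2$, and also when $T\le p^{1-v}\log p$. In these cases, the minimax boundary for exact recovery is $\Delta\asymp\sqrt{\log p/T}+p^{-v/2}$.

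\section{Conclusion}\label{sec:conclusion}

This study determines the edge densities of IFAM under the multi-level factor model. The within-group density is guaranteed exactly up to $s_b\asymp p^v$, and below this boundary its optimal constant is explicit. Whitening removes the sparsity conditions and all false edges, and the whitened matrix can be estimated from a sample of the optimal order $\log p$. We do not know whether the term $\sqrt{m/p}$ in the recovery condition can be removed when $v>1/2$. The tuning constants are justified only theoretically, and their data-driven choice remains to be studied.

\begin{thebibliography}{99}\small
\bibitem[Alon(2021)]{alon2021} Alon, N. (2021). Explicit expanders of every degree and size. \emph{Combinatorica}, 41, 447--463.
\bibitem[Ando and Bai(2017)]{ando2017} Ando, T. and Bai, J. (2017). Clustering huge number of financial time series: A panel data approach with high-dimensional predictors and factor structures. \emph{J. Amer. Statist. Assoc.}, 112, 1182--1198.
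\bibitem[Bing et al.(2020)]{bing2020} Bing, X., Bunea, F., Ning, Y., and Wegkamp, M. (2020). Adaptive estimation in structured factor models with applications to overlapping clustering. \emph{Ann. Statist.}, 48, 2055--2081.
\bibitem[Bunea et al.(2020)]{bunea2020} Bunea, F., Giraud, C., Luo, X., Royer, M., and Verzelen, N. (2020). Model assisted variable clustering: Minimax-optimal recovery and algorithms. \emph{Ann. Statist.}, 48, 111--137.
\bibitem[Cand\`es and Tao(2007)]{candes2007} Cand\`es, E. and Tao, T. (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.}, 35, 2313--2351.
\bibitem[Choi and Kim(2023)]{choi2023} Choi, S. H. and Kim, D. (2023). Large volatility matrix analysis using global and national factor models. \emph{J. Econometrics}, 235, 1917--1933.
\bibitem[Costeira and Kanade(1998)]{costeira1998} Costeira, J. and Kanade, T. (1998). A multibody factorization method for independently moving objects. \emph{Int. J. Comput. Vis.}, 29, 159--179.
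\bibitem[Fan and Liao(2022)]{fan2022} Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.}, 117, 909--924.
\bibitem[Katona(1969)]{katona1969} Katona, G. O. H. (1969). Graphs, vectors and inequalities in probability theory (in Hungarian). \emph{Mat. Lapok}, 20, 123--127.
\bibitem[Li et al.(2025)]{li2025} Li, D., Qiao, X., and Yu, C. (2025). Large covariance matrix estimation with factor-assisted variable clustering. arXiv:2501.10942.
\bibitem[Lu et al.(2012)]{lu2012} Lu, C.-Y., Min, H., Zhao, Z.-Q., Zhu, L., Huang, D.-S., and Yan, S. (2012). Robust and efficient subspace segmentation via least squares regression. In \emph{Proc. ECCV}.
\bibitem[Oh and Kim(2024)]{oh2024} Oh, M. and Kim, D. (2024). Property of inverse covariance matrix-based financial adjacency matrix for detecting local groups. arXiv:2412.05664.
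\bibitem[Soltanolkotabi et al.(2014)]{soltanolkotabi2014} Soltanolkotabi, M., Elhamifar, E., and Cand\`es, E. (2014). Robust subspace clustering. \emph{Ann. Statist.}, 42, 669--699.
\bibitem[Tur\'an(1941)]{turan1941} Tur\'an, P. (1941). On an extremal problem in graph theory (in Hungarian). \emph{Mat. Fiz. Lapok}, 48, 436--452.
\bibitem[Wang et al.(2022)]{wang2022} Wang, K., Xu, X., and Zhou, X. Y. (2022). Variable clustering via distributionally robust nodewise regression. arXiv:2212.07944.
\bibitem[You et al.(2016)]{you2016} You, C., Li, C.-G., Robinson, D., and Vidal, R. (2016). Oracle based active set algorithm for scalable elastic net subspace clustering. In \emph{Proc. CVPR}.
\bibitem[Zhang et al.(2024)]{zhang2024} Zhang, B., Pan, G., Yao, Q., and Zhou, W. (2024). Factor modeling for clustering high-dimensional time series. \emph{J. Amer. Statist. Assoc.}, 119, 1252--1263. arXiv:2101.01908.
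\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:density}}

We use Tur\'an's theorem \citep{turan1941} in the following form. A graph on $n$ vertices with no independent set of size $r+1$ has at least $n^2/r-n$ ordered adjacent pairs.

\begin{lemma}\label{lem:gram}
Let $K$ be an $n\times n$ positive semi-definite matrix of rank at most $r$. Let $b$ be a unit vector with $\theta=b^\top Kb>0$, and put $w=Kb$.
\begin{enumerate}
\item Let $a>0$. If $w_i\ge a$ for all $i\in S$, or $w_i\le-a$ for all $i\in S$, then at least $|S|^2/r$ pairs in $S\times S$ satisfy $K_{ij}\ge a^2/\theta$.
\item Suppose that $\theta^2\ge\alpha\|w\|^2$ for some $\alpha>0$, and put $C_b=n\|b\|_\infty^2$. For $t\in(0,1)$, the proportion of pairs with $K_{ij}\ge t^2\theta/n$ is at least $(1-t)^4\alpha^2/(C_b^2r)$ if $b$ has non-negative entries. In general, it is at least half of this value.
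\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:gram}.}
Consider (a). Replacing $b$ by $-b$ if necessary, assume that $w_i\ge a$ on $S$. Write $K_{ij}=\psi_i^\top\psi_j$ with $\psi_i\in\mathbb R^r$. The vector $z=\theta^{-1/2}\sum_jb_j\psi_j$ has unit length, and $\psi_i^\top z\ge a/\sqrt\theta$ for $i\in S$. In particular, $K_{ii}\ge a^2/\theta$ on $S$.

Any $r+1$ indices in $S$ give a nontrivial linear relation among the $\psi_i$. Its coefficients take both signs, because every $\psi_i^\top z$ is positive. Hence we can write $y=\sum_{i\in S_1}c_i\psi_i=\sum_{j\in S_2}c_j\psi_j$ with positive coefficients and disjoint nonempty sets $S_1$ and $S_2$. Then
\[
\sum_{i\in S_1}\sum_{j\in S_2}c_ic_jK_{ij}=\|y\|^2\ge(y^\top z)^2\ge\frac{a^2}\theta\sum_{i\in S_1}\sum_{j\in S_2}c_ic_j .
\]
So two distinct indices among the $r+1$ satisfy $K_{ij}\ge a^2/\theta$. Tur\'an's theorem gives $|S|^2/r-|S|$ off-diagonal pairs, and the diagonal gives $|S|$ more.

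Consider (b). Let $S^\pm=\{i:\pm w_i\ge t\theta/\sqrt n\}$. Put $S=S^+$ if $b$ is non-negative, and $S=S^+\cup S^-$ otherwise. The indices outside $S$ contribute at most $t\theta\|b\|_1/\sqrt n\le t\theta$ to $\theta=\sum_ib_iw_i$. Therefore,
\[
(1-t)\theta\le\sqrt{C_b|S|/n}\,\|w\|\le\sqrt{C_b|S|/(n\alpha)}\,\theta,
\]
which gives $|S|\ge n(1-t)^2\alpha/C_b$. We apply (a) to $S^+$ and $S^-$ with $a=t\theta/\sqrt n$. In the general case, we also use $|S^+|^2+|S^-|^2\ge|S|^2/2$. $\blacksquare$

\medskip
Next, we decompose $\Omega$. Write $\Theta=\Theta_0+E$, where $\Theta_0$ keeps the entries within groups. The eigenvalues of $\Theta_0$ lie in $[c,C]$, and $\|E\|\le C$. Define
\[
V=B_g(B_g^\top\Theta_0B_g)^{-1/2},\quad\tilde Z=(I-VV^\top\Theta_0)B_c,\quad Z=\tilde Z(\tilde Z^\top\Theta_0\tilde Z)^{-1/2},\quad U=(V,Z).
\]
The matrix $V$ has the same block pattern as $B_g$, and its rows have norm at most $Cm^{-1/2}$. Since $\|[B_c]_{G,\cdot}\|\le C\sqrt{m/p}$ for every $G$, the rows of $\tilde Z$ have norm at most $Cp^{-1/2}$. For any $x$, we have $\tilde Zx=B_cx+B_gy$ for some $y$, so $\|\tilde Zx\|\ge c\|x\|$ by Assumption \ref{ass:model}(c). Thus, $Z$ is well defined, and its rows have norm at most $Cp^{-1/2}$.

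By construction, $U^\top\Theta_0U=I$, so $\|U\|\le C$. Also, $B=U\Upsilon$ for a square matrix $\Upsilon$ with $\Upsilon^\top\Upsilon=B^\top\Theta_0B\succeq cI$. Hence $\Lambda=\Upsilon\Sigma_F\Upsilon^\top\succeq cmI$. The Woodbury identity gives
\begin{equation}\label{eq:woodbury}
\Omega=\Theta-K,\qquad K=\Theta UM^{-1}U^\top\Theta,\qquad M=U^\top\Theta U+\Lambda^{-1}=I+U^\top EU+\Lambda^{-1}.
\end{equation}
Here $M\succeq cI$, because $\Theta\succeq c\Theta_0$.

\begin{lemma}\label{lem:decomp}
Under Assumption \ref{ass:model}, the following hold for every group $G$.
\begin{enumerate}
\item $\|M^{-1}-I\|\le Cs_b/m$ and $\|[K]_{G,\cdot}\|_F^2\le C(1+s_b/m)$.
\item If $s_b\le m$, then $K=\Theta VV^\top\Theta+Q+R$, where
\[
\|Q\|_{\max}\le Cs_g/p,\qquad\|[Q]_{G,\cdot}\|_F^2\le Cm/p,\qquad\|[R]_{G,\cdot}\|_F^2\le C\zeta s_b/m,
\]
and $[\Theta VV^\top\Theta]_{G,G^c}$ has at most $Cs_bm$ nonzero entries.
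\item If $s_b\le m$, then $\|[K]_G-K_G^0\|_F\le C\zeta$, where $K_G^0=[\Theta]_GB_G(B_G^\top[\Theta]_GB_G)^{-1}B_G^\top[\Theta]_G$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:decomp}.}
Let $\mathcal N$ be the set of nonzero rows of $E$. It has at most $s_b$ members in each group, and there are at most $Cp/m$ groups. The block pattern of $V$ gives $\|[V]_{\mathcal N,\cdot}\|^2\le Cs_b/m$, and the row bound for $Z$ gives $\|[Z]_{\mathcal N,\cdot}\|_F^2\le Cs_b/m$. Therefore,
\begin{equation}\label{eq:opbounds}
\|U^\top EU\|\le Cs_b/m,\qquad\|EZ\|^2\le Cs_b/m .
\end{equation}
Together with $\|\Lambda^{-1}\|\le C/m$ and $\|M^{-1}\|\le C$, this proves the first bound in (a).

Let $\mathcal N_G$ be the set of $j\notin G$ with $\Theta_{ij}\neq0$ for some $i\in G$, so that $|\mathcal N_G|\le s_b$. Since $[EU]_{G,\cdot}=[E]_{G,\mathcal N_G}[U]_{\mathcal N_G,\cdot}$ and $[\Theta_0U]_{G,\cdot}=[\Theta]_G[U]_{G,\cdot}$, we have
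\begin{equation}\label{eq:frobounds}
\begin{aligned}
\|[EV]_{G,\cdot}\|_F^2&\le Cs_b/m,&\qquad\|[EZ]_{G,\cdot}\|_F^2&\le Cs_b/p,\\
\|[\Theta_0V]_{G,\cdot}\|_F^2&\le C,&\|[\Theta_0Z]_{G,\cdot}\|_F^2&\le Cm/p .
\end{aligned}
\end{equation}
Thus, $\|[\Theta U]_{G,\cdot}\|_F^2\le C(1+s_b/m)$. The second bound in (a) follows because $\|M^{-1}U^\top\Theta\|\le C$.

For (b), put
\[
Q=\Theta_0ZZ^\top\Theta_0,\qquad R=EZZ^\top\Theta+\Theta_0ZZ^\top E+\Theta U(M^{-1}-I)U^\top\Theta .
\]
Each row of $\Theta_0$ has $\ell_1$ norm at most $C\sqrt{s_g}$, so each row of $\Theta_0Z$ has norm at most $C\sqrt{s_g/p}$. This and \eqref{eq:frobounds} give the two bounds on $Q$. By (a), \eqref{eq:opbounds}, and \eqref{eq:frobounds},
\[
\|[R]_{G,\cdot}\|_F^2\le C\Big(\frac{s_b}p+\frac mp\cdot\frac{s_b}m+\frac{s_b^2}{m^2}\Big)\le C\zeta\frac{s_b}m .
\]
The $(i,j)$th entry of $\Theta VV^\top\Theta$ is zero unless $i,j\in H\cup\mathcal N_H$ for some group $H$. Let $i\in G$ and $j\notin G$. The choice $H=G$ allows at most $|G|s_b$ pairs. For $H\neq G$, there are at most $s_b$ choices of $(i,H)$ with $i\in\mathcal N_H$, and each allows at most $Cm+s_b$ values of $j$. This proves (b).

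For (c), the nonzero columns of $[\Theta_0V]_{G,\cdot}$ belong to $G$, and those of $[EV]_{G,\cdot}$ belong to other groups. Hence
\[
[K]_G-K_G^0=[EV]_{G,\cdot}[EV]_{G,\cdot}^\top+[Q]_G+[R]_G .
\]
The three terms have Frobenius norms at most $Cs_b/m$, $Cm/p$, and $C\zeta$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:density}.}
If $\Theta_{ij}=0$, then $[A_\Omega]_{i,j}=\max(K_{ij},0)$. This covers all but at most $s_g|G|$ pairs in $G\times G$, and all but at most $s_b$ pairs in $G\times G^c$. It therefore suffices to count the large entries of $K$.

Consider (a). Let $b$ be $b_G$ extended by zeros. Since $\Sigma\succeq cm\,bb^\top$, we have
\[
b^\top\Omega b=(\Omega b)^\top\Sigma(\Omega b)\ge cm(b^\top\Omega b)^2 .
\]
So $b^\top\Omega b\le C/m$ and $b^\top Kb\ge3\theta_G/4$. Because $K\succeq0$, we have $\sum_{i,j}|b_i||b_j|K_{ij}\ge0$, and hence
\[
\sum_{i,j\in G}|b_ib_j|\max(K_{ij},0)\ge\frac12\sum_{i,j\in G}|b_ib_jK_{ij}|\ge\frac{3\theta_G}8 .
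\]
The pairs with $K_{ij}<\theta_G/(4|G|)$ contribute at most $\theta_G\|b\|_1^2/(4|G|)\le\theta_G/4$ to the left-hand side. If $N$ is the number of the remaining pairs, the Cauchy--Schwarz inequality gives
\[
\theta_G/8\le(C_G/|G|)\sqrt N\,\|[K]_G\|_F .
\]
By Lemma \ref{lem:decomp}(a), $N/|G|^2\ge c/(1+s_b/m)$, which proves (a).

Consider (b). The matrix $K_G^0$ is positive semi-definite of rank $r_G$, and $w=K_G^0b_G=[\Theta]_Gb_G$. Let $\ell_1\le\ell_2$ be the extreme eigenvalues of $[\Theta]_G$. From $([\Theta]_G-\ell_1I)(\ell_2I-[\Theta]_G)\succeq0$, we obtain the Kantorovich inequality
\[
(\ell_1+\ell_2)\theta_G\ge\|w\|^2+\ell_1\ell_2\ge2\sqrt{\ell_1\ell_2}\,\|w\| .
\]
Thus, Lemma \ref{lem:gram}(b) applies with $\alpha=4\kappa_G/(1+\kappa_G)^2$. The proportion of entries of $K_G^0$ that are at least $t^2\theta_G/|G|$ is at least $(1-t)^4\pi_G$ under Assumption \ref{ass:sign}, and at least half of this otherwise. By Lemma \ref{lem:decomp}(c), the proportion of entries at which $[K]_G$ and $K_G^0$ differ by more than $\sqrt\zeta/|G|$ is at most $C\zeta$. This proves (b).

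Consider (c), and note that $|G||G^c|\ge cmp$. If $s_b>m$, then $\zeta\ge1$, and Lemma \ref{lem:decomp}(a) shows that at most $Cs_bm/\epsilon^2$ entries of $[K]_{G,G^c}$ reach $\epsilon/m$. If $s_b\le m$, then $K_{ij}\ge\epsilon/m$ requires $[\Theta VV^\top\Theta]_{i,j}\neq0$, $|R_{ij}|\ge\epsilon/(2m)$, or $|Q_{ij}|\ge\epsilon/(2m)$. By Lemma \ref{lem:decomp}(b), the numbers of such pairs in $G\times G^c$ are at most
\[
Cs_bm,\qquad\frac{C\zeta s_bm}{\epsilon^2},\qquad\text{and}\qquad\frac{Cm^3}{\epsilon^2p}\,\one\Big(\epsilon\le\frac{Cs_gm}p\Big),
\]
respectively. Dividing by $|G||G^c|$ proves (c). $\blacksquare$

\subsection{Proof of Theorem \ref{thm:sharp}}\label{sec:examples}

Each example specifies a \emph{core}, which is a collection of groups with at most $p/2$ assets in total. We complete it to a model as follows. Split the other assets into groups of sizes between $m$ and $3m$, each with one constant local loading. Let $\Theta$ be the identity on these assets, with no link to the core. Choose $z\in\{0,\pm1\}^p$ that vanishes on the core and that, on each added group, sums to zero and has at most one zero. Take $r_c=1$, $B_c=(2\cdot\one+z)/\|2\cdot\one+z\|$, and $\Sigma_F=\mathrm{diag}(p,m,\ldots,m)$.

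Since $z$ is orthogonal to the columns of $B_g$, the distance from $B_c$ to their span is at least $z^\top B_c/\|z\|\ge c$. Hence Assumption \ref{ass:model} holds whenever the core has admissible group sizes and loadings, and its matrices $B_G^\top B_G$ and $\Theta$ have eigenvalues in $[c,C]$. If all local loadings are constant within groups, then $Z$ is a multiple of $z$ and vanishes on the core.

We also use the fact that, for every large $n$, there is a $4$-regular graph on $n$ vertices whose Laplacian $\mathcal L$ has second smallest eigenvalue at least $1/2$ \citep{alon2021}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}.}
Consider (a). Let $k=\lfloor s/(4m)\rfloor$. The claim is trivial for $k\le1$, so let $k\ge2$ and $n=k\lceil m/k\rceil\le2m$. The core consists of groups $G,H_1,\ldots,H_k$ of size $n$, with constant loadings $b=\one_G/\sqrt n$ and $h_l=\one_{H_l}/\sqrt n$. Split $G$ into sets $S_1,\ldots,S_k$ of size $n/k$, and put $q_l=\sqrt{k/n}\,\one_{S_l}$.

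We define two $n\times nk$ matrices, with rows indexed by $G$ and columns by $H_1\cup\cdots\cup H_k$. For the first, split each $H_l$ into $n/k$ sets of size $k$, one for each $i\in S_l$. Row $i$ of $N_1$ equals $k^{-1/2}$ on the set assigned to $i$ and zero elsewhere. The second is $N_2=k^{-1/2}(I_n,\ldots,I_n)$. Both have orthonormal rows, and
\[
N_1h_l=q_l,\qquad N_2h_l=k^{-1/2}b,\qquad b^\top N_1=b^\top N_2 .
\]
On the core, set
\[
\Theta=\begin{pmatrix}I+64\mathcal L&N\\N^\top&I\end{pmatrix},\qquad N=2(N_1-N_2).
\]
Then $s_g=5$, $s_b\le2nk\le s$, $\|N\|\le4$, $b^\top N=0$, and $\|\Theta\|\le C$. If $x_\perp$ is the part of $x\in\mathbb R^n$ orthogonal to $b$, the quadratic form of $\Theta$ at $(x,y)$ is at least
\[
\|x\|^2+32\|x_\perp\|^2-8\|x_\perp\|\|y\|+\|y\|^2\ge\|x\|^2+\|y\|^2/2 .
\]
So Assumptions \ref{ass:model} and \ref{ass:sign} hold.

The core columns of $V$ are $b,h_1,\ldots,h_k$, and $U^\top EU=0$ because $b^\top N=0$. Hence $\|M^{-1}-I\|\le C/m$. Using $\sum_lq_l=\sqrt k\,b$, we find
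\[
[\Theta UU^\top\Theta]_G=bb^\top+4\sum_{l=1}^k(q_l-k^{-1/2}b)(q_l-k^{-1/2}b)^\top=4\sum_{l=1}^kq_lq_l^\top-3bb^\top .
\]
Its diagonal entries are at most $4k/n$. If $i$ and $j$ lie in different sets $S_l$, then \eqref{eq:woodbury} gives $K_{ij}\le-3/n+Ck/m^2$, which is negative because $k\le cm$. For such pairs, $\Omega_{ij}>0$ unless $i$ and $j$ are adjacent in the $4$-regular graph. The within-group density is thus at most $1/k+4/n\le Cm/s$.

Consider (b). Put $\alpha=4\kappa/(1+\kappa)^2<1$, and fix $C'\in(1,C_0)$ and a large integer $n_0$. Choose $S\subset\{1,\ldots,n_0\}$ with $|S|=\lceil\alpha n_0/C'\rceil\le\alpha n_0$. Let $x\in\mathbb R^{n_0}$ be the positive unit vector with $x_i^2=\alpha/|S|$ on $S$ and $x_i^2=(1-\alpha)/(n_0-|S|)$ off $S$. Then $n_0\|x\|_\infty^2\le C'$. The unit vector $y=\one_S/\sqrt{|S|}$ satisfies $x^\top y=\sqrt\alpha$.

The unit vectors $x'=(\sqrt\kappa,1)^\top/\sqrt{1+\kappa}$ and $y'=(1,\sqrt\kappa)^\top/\sqrt{1+\kappa}$ also have inner product $\sqrt\alpha$, and $\mathrm{diag}(1,\kappa)x'=\sqrt\kappa\,y'$. By an isometry, there is a symmetric $n_0\times n_0$ matrix $\Theta_*$ with eigenvalues $1$ and $\kappa$ such that $\Theta_*x=\sqrt\kappa\,y$.

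The core is one group $G$ made of $r_0$ parts, each consisting of $2\lceil m\rceil$ cells of size $n_0$. Let $[\Theta]_G$ be block diagonal with $\Theta_*$ on each cell. Let $x^{(l)}$ equal $x$ on each cell of part $l$ and zero elsewhere. The $k$th column of $B_G$ is the unit vector in the direction of $\sum_lx^{(l)}+\eta x^{(k)}$, where $\eta>0$ satisfies $(1+\eta)^2C'=C_0$. These columns are positive and well conditioned, they span the same space as the $x^{(l)}$, and $C_G\le C_0$. Moreover,
\[
K_G^0=\sum_{l=1}^{r_0}\frac{[\Theta]_Gx^{(l)}x^{(l)\top}[\Theta]_G}{x^{(l)\top}[\Theta]_Gx^{(l)}} .
\]
An entry of $K_G^0$ is nonzero only if both indices lie in the same part and at positions in $S$. The proportion of such pairs is $(|S|/n_0)^2/r_0$. By Lemma \ref{lem:decomp}(c),
\[
\EDw(A_\Omega,\delta/m)\le\frac{(|S|/n_0)^2}{r_0}+\frac{n_0}{|G|}+\frac{C\zeta^2}{\delta^2},
\]
and the last two terms tend to zero. Taking $C'$ close to $C_0$ and $n_0$ large proves the first claim. If we replace $x$ by $-x$ on half of the cells of each part, only half of the nonzero entries of $K_G^0$ are positive. This proves the second claim.

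Consider (c). The core has two groups $G$ and $H$ of size $n=\lceil m\rceil$ with constant loadings. Choose distinct $i_1,\ldots,i_s\in G$ and distinct $j_1,\ldots,j_s\in H$, and let
\[
\Theta=I+\frac12\sum_{l=1}^s(e_{i_l}e_{j_l}^\top+e_{j_l}e_{i_l}^\top).
\]
Then $\theta_G=1$, and the rows of $\Theta U$ have norm at most $Cm^{-1/2}$. For $i=i_l$ and $j\in H$, we have $[\Theta UU^\top\Theta]_{i,j}\ge1/(2n)$. By Lemma \ref{lem:decomp}(a), $K_{ij}\ge1/(2n)-Cs/m^2\ge1/(4n)$. Excluding $j=j_l$ leaves $s(n-1)$ edges, which proves (c).

Consider (d). The core is one group of size $\lceil m\rceil$ with constant loading $b$ and $[\Theta]_G=\mathcal L+bb^\top$. The eigenvalues of $[\Theta]_G$ lie in $[1/2,8]$. Here $E=0$ and $M\succeq I$, so \eqref{eq:woodbury} gives $[K]_G=\rho\,bb^\top$ for some $\rho\le1$. Thus, $[\Omega]_G=\mathcal L+(1-\rho)bb^\top$ has at most four negative entries in each row. $\blacksquare$

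\subsection{Proof of Proposition \ref{prop:rate}}

We work on the event in Assumption \ref{ass:sample}, so the rest of the argument is deterministic. By taking $\bar C$ and $p$ large, we can make $\omega$ smaller than any given constant. In particular, we assume that $\omega\le\mu^4$. The constants in this subsection do not depend on $\mu$ or $\lambda$.

Let $O=B_g(B_g^\top B_g)^{-1/2}$, so that $P=OO^\top$. The matrix $O$ has the block pattern of $B_g$, and its rows have norm at most $Cm^{-1/2}$. Hence
\begin{equation}\label{eq:Pbounds}
\|P\|_{\max}\le C/m,\qquad\|Pe_i\|\le Cm^{-1/2},\qquad\|Pe_i\|_1\le C .
\end{equation}

\begin{lemma}\label{lem:adjust}
We have $\hat\Sigma_E=mO\Phi O^\top+\Sigma_u+\mathcal E$, where $cI\preceq\Phi\preceq CI$ and $\|\mathcal E\|_{\max}\le C\omega$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:adjust}.}
Obtain $\Sigma_F'$ from $\Sigma_F$ by replacing its $r_c$ largest eigenvalues with $m$. Put $\Sigma_*=B(\Sigma_F-\Sigma_F')B^\top$ and $\Sigma'=\Sigma-\Sigma_*=B\Sigma_F'B^\top+\Sigma_u$. Both matrices are positive semi-definite, so their entries are bounded by $\max_i\Sigma_{ii}\le C$. The matrix $\Sigma_*$ has rank $r_c$, with nonzero eigenvalues at least $cp$. Also, $\|\Sigma'\|\le Cm$, and so $\|\Sigma'e_i\|^2\le\|\Sigma'\|\Sigma'_{ii}\le Cm$.

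Since $\|\hat\Sigma-\Sigma_*\|\le p\|\hat\Sigma-\Sigma\|_{\max}+Cm\le Cp\omega$, Weyl's inequality shows that Step 1 removes exactly $r_c$ eigenvalues, each at least $cp$. Let $N=p^{-1/2}(\hat\eta_1,\ldots,\hat\eta_{r_c})$. Its columns have $\ell_1$ norm at most one and Euclidean norm $p^{-1/2}$. Therefore,
\[
\|\Sigma_*N\|_{\max}\le C,\qquad\|(\hat\Sigma-\Sigma_*)N\|_{\max}\le C\omega,\qquad\|N^\top(\hat\Sigma-\Sigma_*)N\|\le C\omega .
\]
Moreover, $N^\top\hat\Sigma N\succeq cI$, so $N^\top\Sigma_*N\succeq(c/2)I$. It follows that, elementwise,
\[
\sum_{k\le r_c}\hat\nu_k\hat\eta_k\hat\eta_k^\top=\hat\Sigma N(N^\top\hat\Sigma N)^{-1}N^\top\hat\Sigma=\Sigma_*N(N^\top\Sigma_*N)^{-1}N^\top\Sigma_*+O(\omega).
\]
The first term on the right equals $\Sigma_*$, because $\Sigma_*$ has rank $r_c$. Thus, $\|\hat\Sigma_E-\Sigma'\|_{\max}\le C\omega$.

Finally, the rows of $B_c$ and $B_g$ have norms at most $Cp^{-1/2}$ and $Cm^{-1/2}$, and $\|\Sigma_F'\|\le Cm$. So the terms of $B\Sigma_F'B^\top$ that involve $B_c$ have entries at most $C\sqrt{m/p}$ in absolute value. The remaining term has the form $mO\Phi O^\top$ with $cI\preceq\Phi\preceq CI$, since the eigenvalues of $\Sigma_F'$ lie in $[cm,Cm]$. $\blacksquare$

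\begin{lemma}\label{lem:pilot}
If $\mu_0$ is small enough, each column of $X$ is supported in a single group, and exactly $r_G$ columns are supported in $G$. After the columns are ordered by group, $\Xi=X^\top O$ is block diagonal with singular values in $[2^{-1/2},1]$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem:pilot}.}
Fix $i$. By \eqref{eq:Pbounds}, $w^0=Pe_i$ is feasible in Step 2 when $\mu_0$ is small. Put $d=\hat w_i-w^0$ and $x=e_i-w^0$. Then $\|d\|_1\le2/\mu$, $O^\top x=0$, $\|x\|\le1$, and $\|x\|_1\le C$. Comparing the objective values at $\hat w_i$ and $w^0$ gives
\[
d^\top\hat\Sigma_Ed+\mu m\|d\|^2\le2d^\top\hat\Sigma_Ex-2\mu m\,d^\top w^0 .
\]
By Lemma \ref{lem:adjust} and \eqref{eq:Pbounds},
\begin{gather*}
d^\top\hat\Sigma_Ed\ge cm\|Pd\|^2-C\omega/\mu^2,\qquad|d^\top\hat\Sigma_Ex|\le C\|d\|+C\omega/\mu,\\
|d^\top w^0|=|(Pd)^\top w^0|\le Cm^{-1/2}\|Pd\| .
\end{gather*}
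Hence
\[
cm\|Pd\|^2+\mu m\|d\|^2\le C\omega/\mu^2+C\|d\|+C\mu\sqrt m\,\|Pd\| .
\]
We absorb the last two terms into the left-hand side by the arithmetic--geometric mean inequality. Since $\omega\le\mu^4$ and $1/m\le\omega^2$, this yields
\[
m\|d\|^2\le C\Big(\frac\omega{\mu^3}+\frac1{\mu^2m}+\mu\Big)\le C\mu .
\]

Because $P_{ij}=(Pe_i)^\top(Pe_j)$, we obtain $|\hat w_i^\top\hat w_j-P_{ij}|\le C\sqrt\mu/m\le\mu^{1/4}/m$ for small $\mu_0$. So $W_{ij}=0$ whenever $g_i\neq g_j$, and $\|W-P\|_{\max}\le2\mu^{1/4}/m$. Each component in Step 3 therefore lies in one group, and $\|[W]_G-[P]_G\|\le C\mu^{1/4}\le1/4$.

By Weyl's inequality, $[W]_G$ has $r_G$ eigenvalues of at least $3/4$, and its other eigenvalues are at most $1/4$. Its spectrum is the union of the spectra of its components, so exactly $r_G$ columns of $X$ are supported in $G$. Finally, $X^\top X=I$, and $I\succeq\Xi\Xi^\top=X^\top PX\succeq X^\top WX-I/4\succeq I/2$. $\blacksquare$

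\medskip
\noindent\textbf{Proof of Proposition \ref{prop:rate}.}
Put $\Psi=\Xi\Phi\Xi^\top\succeq cI$ and $L=O\Xi^{-1}$, and let $\beta_i=\sqrt m\,L^\top e_i$. By Lemma \ref{lem:pilot}, $\|\beta_i\|\le C$, and $\beta_i$ is supported on the $r_{g_i}$ coordinates that belong to $g_i$. The columns of $X$ are unit vectors with $\ell_1$ norm at most $C\sqrt m$. Since $\Psi\beta_i=\sqrt m\,\Xi\Phi O^\top e_i$, Lemma \ref{lem:adjust} gives
\[
\|\hat\Psi-\Psi\|_{\max}\le C\omega,\qquad\|\hat\gamma_i-\Psi\beta_i\|_\infty\le C\omega .
\]
Thus, $\beta_i$ is feasible in Step 4 when $\lambda_0$ is large, and so $\|\tilde\beta_i\|_1\le\|\beta_i\|_1\le C$.

Let $d=\tilde\beta_i-\beta_i$. The last inequality implies that the $\ell_1$ norm of $d$ off the support of $\beta_i$ is at most its $\ell_1$ norm on that support. Hence $\|d\|_1\le C\|d\|$, and also $\|d\|_1\le C$. We have $\|\Psi d\|_\infty\le2\lambda\omega+C\omega\|d\|_1\le C\lambda\omega$. Therefore,
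\[
c\|d\|^2\le d^\top\Psi d\le\|d\|_1\|\Psi d\|_\infty\le C\lambda\omega\|d\| ,
\]
and $\|d\|\le C\lambda\omega\le\lambda^2\omega$ when $\lambda_0$ is large. The thresholding in Step 4 then removes every coordinate outside the support of $\beta_i$, and $\|\hat\beta_i-\beta_i\|\le C\lambda^2\omega$.

Consequently, $\hat L=m^{-1/2}(\hat\beta_1,\ldots,\hat\beta_p)^\top$ has the same block pattern as $L$, and $\hat P$ vanishes between groups. Let $L_G$ and $\hat L_G$ be the blocks of a group $G$. The rows of $L_G$ have norm at most $Cm^{-1/2}$, and the rows of $\hat L_G-L_G$ have norm at most $C\lambda^2\omega m^{-1/2}$. Also, $I\preceq L_G^\top L_G\preceq2I$ by Lemma \ref{lem:pilot}. For small $\omega$, it follows that
\[
\|(\hat L_G^\top\hat L_G)^{-1}-(L_G^\top L_G)^{-1}\|\le C\lambda^2\omega .
\]
Comparing $[\hat P]_G=\hat L_G(\hat L_G^\top\hat L_G)^{-1}\hat L_G^\top$ with $[P]_G=L_G(L_G^\top L_G)^{-1}L_G^\top$ entry by entry gives $\|\hat P-P\|_{\max}\le C\lambda^2\omega/m$. $\blacksquare$

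\subsection{Proofs of Theorems \ref{thm:sample} and \ref{thm:recovery}}

We work on the event in Proposition \ref{prop:rate}. For $i\neq j$, we have $\hat A_{ij}=\max(\hat P_{ij},0)$.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sample}.}
Part (a) follows from the first conclusion of Proposition \ref{prop:rate}. For the other parts, we apply Lemma \ref{lem:gram} to $K=[P]_G$ and $b=b_G$, for which $w=b_G$ and $\theta=\alpha=1$. By Lemma \ref{lem:gram}(b) with $t=1/2$, a proportion of at least $1/(32C_G^2r_G)$ of the entries of $[P]_G$ are at least $1/(4|G|)$. Under Assumption \ref{ass:sign}, Lemma \ref{lem:gram}(a) with $S=G$ shows that a proportion of at least $1/r_G$ are at least $\min_{i\in G}b_i^2$. For large $\bar C$, the error $C\omega/m$ is less than half of either level. Removing the diagonal costs at most $1/|G|$. $\blacksquare$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:recovery}.}
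Neither graph has an edge between groups. Let $\emptyset\neq S\subsetneq G$. Some $i\in S$ and $j\in G\setminus S$ satisfy $|P_{ij}|\ge\Delta/|G|>\|\hat P-P\|_{\max}$, so $\hat P_{ij}\neq0$. Hence $G$ is connected in the first graph.

Now suppose that Assumption \ref{ass:sign} holds, and put $\hat b=[\hat P]_Gb_G$. Then $\|\hat b-b_G\|_\infty\le C\omega\|b_G\|_1/m\le C\omega m^{-1/2}$, so all entries of $\hat b$ are positive. Let $x$ equal $\hat b$ on $S$ and zero on $G\setminus S$. Since $[\hat P]_G$ is an orthogonal projection that fixes $\hat b$,
\[
\sum_{i\in S}\sum_{j\in G\setminus S}\hat b_i\hat b_j\hat P_{ij}=x^\top[\hat P]_G(\hat b-x)=x^\top(I-[\hat P]_G)x\ge0 .
\]
Some term of this sum is nonzero, so some term is positive. Thus, $\hat A$ has an edge between $S$ and $G\setminus S$. $\blacksquare$

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Proof of Theorem \ref{thm:lower}.}
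Take the groups and the vector $z$ from the construction in Section \ref{sec:examples}, with a core specified below. Let $\PP_0$ be the law of the sample under
\[
y_{it}=(2+z_i)f_t+f_t^{g_i}+u_{it},
\]
where all factors and errors are independent standard normal variables. After the loadings are normalized, this model belongs to $\mathcal M$.

Consider (a), and take an empty core. Put $q=p^{-\gamma}+3m/p$. A graph with the required densities has at most $qp^2$ ordered adjacent pairs. We may therefore replace the output by the empty graph whenever it has more. We may also run the procedure on a uniformly random relabeling of the assets and then undo the relabeling. These changes preserve the guarantee and make the procedure equivariant under relabeling.

Draw $(i,j)$ uniformly among the ordered pairs of distinct assets in a common group, and draw $k$ uniformly among the assets other than $j$. Let $\PP_{ik}$ be the law obtained from $\PP_0$ by interchanging assets $i$ and $k$. Averaged over $(i,j,k)$, the event that $i$ and $j$ are adjacent has probability at least $\delta/2$ under $\PP_0$. By equivariance, its probability under $\PP_{ik}$ equals the $\PP_0$-probability that $k$ and $j$ are adjacent. The average of the latter is at most $Cq$, since each value of $(j,k)$ has probability at most $C/p^2$.

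Given the factors, $\PP_0$ and $\PP_{ik}$ differ only in the means of two assets. Each mean is shifted by a centered variable with variance at most $6$. Hence the Kullback--Leibler divergence satisfies $\mathrm{KL}(\PP_0,\PP_{ik})\le6T$. The data processing inequality now gives
\[
6T\ge\frac\delta2\log\frac1{Cq}-\log2,
\]
which proves (a).

Consider (b). Let $n=\lceil m\rceil$ and $N=\lfloor p/(4n)\rfloor$. The core consists of groups $S_1,S_1',\ldots,S_N,S_N'$ of size $n$. For each $k\le N$, fix $i_k\in S_k$. Model $k$ adds $af_t^{S_k'}$ to the return of asset $i_k$ and treats $G=S_k\cup S_k'$ as one group with two factors. Denote its law by $\PP_k$. The $N$ models have distinct partitions.

The loading space of $G$ is spanned by $x_1=\one_{S_k}$ and $x_2=\one_{S_k'}+ae_{i_k}$. The positive, well-conditioned basis $2x_1+x_2$, $x_1+2x_2$ shows that model $k$ belongs to $\mathcal M$. With $y=x_2-(a/n)x_1$, we have
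\[
[P]_G=\frac{x_1x_1^\top}n+\frac{yy^\top}{\|y\|^2},\qquad n\le\|y\|^2\le n+1 .
\]
It follows that $P_{i_kj}\ge a/(2n)$ for every other $j\in G$, so $\Delta_G\ge a$. Every other group has a constant loading, for which the corresponding value is one. Hence $\Delta\ge a$.

The condition on $a$ implies that $a\le2c_0\sqrt{\log p/T}$ or $a\le2c_0m^{-1/2}$. In the first case, conditioning on the factors gives $\mathrm{KL}(\PP_k,\PP_0)\le Ta^2/2\le2c_0^2\log p$. By Fano's inequality, the average probability of identifying the partition is at most
\[
\frac{2c_0^2\log p+\log2}{\log N}.
\]
This is less than $1/2$ for small $c_0$, because $\log N\ge(1-v)(\log p)/2$.

In the second case, we change the idiosyncratic covariance of model $k$ to
\[
\Sigma_u=I-a\big(e_{i_k}\one_{S_k'}^\top+\one_{S_k'}e_{i_k}^\top\big)-a^2e_{i_k}e_{i_k}^\top .
\]
For small $c_0$, we have $\|\Sigma_u-I\|\le a\sqrt n+a^2\le1/2$, so the model remains in $\mathcal M$. Its law is now exactly $\PP_0$ for every $k$. The average probability of identifying the partition is therefore at most $1/N$. $\blacksquare$

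\end{document}
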